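\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PX}{\mathcal{P}(\mathcal{X})}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\SE}{S_{\mathrm{E}}^{(\beta)}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Outliers Versus Rounding: Optimal Robustness Exponents\\
of Scoring Rule Posteriors for Bounded Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pacchiardi, Khoo and Dutta base likelihood-free inference on scoring rules that can be estimated without bias from simulations. They ask whether a suitable rule is robust to adversarial contamination or to misspecification in the Prokhorov metric. For data in $[0,1]^d$, we find the best possible exponents, in the large-sample limit and in the worst case over models. A rule has exponents $(a,b)$, with $a,b>0$, if misspecification of size $\eps$ in total variation causes a Prokhorov error $O(\eps^a)$, and misspecification of size $\eps$ in the Prokhorov metric causes a Prokhorov error $O(\eps^b)$. We prove that every rule with an unbiased estimate from a fixed number of simulations, proper or not, satisfies $(d+2)a+2b\le2$. The energy scores with index $\beta\in(0,2)$ attain every point of this line with $0<b<a$. Thus no such rule improves one exponent of an energy score without worsening the other. If the rule may be tuned to $\eps$, with the number of simulations fixed and at least two, the optimal errors have orders $\eps^{2/(d+2)}$ and $\eps^{2/(d+4)}$. We also determine, up to its boundary, the set of exponents available without unbiased estimability. For $d\ge2$, the supremum of the Prokhorov exponents then rises from $2/(d+4)$ to $d/(3d-2)$.
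\end{abstract}

\section{Introduction}\label{sec:intro}

A simulator model is a family of distributions $P_\theta$ that we can sample but whose densities we cannot evaluate. For such models, \citet{PKD} insert a Scoring Rule (SR) $S$ in the generalized Bayes update of \citet{BHW}. Given a prior $\pi$, a learning rate $w>0$ and observations $\mathbf y_n=(y_1,\dots,y_n)$, their \emph{SR posterior} is
\begin{equation}\label{eq:post}
\pi_S(d\theta\mid\mathbf y_n)\propto\exp\Big\{-w\sum_{i=1}^nS(P_\theta,y_i)\Big\}\,\pi(d\theta).
\end{equation}
They use the energy and kernel scores, which have unbiased estimates from two simulations. This property underlies their stochastic-gradient samplers, as well as the later exact sampler of \citet{FKJD}.

Theorem 4 of \citet{PKD} bounds the effect of an infinitesimal amount of contamination, for bounded kernels and for the energy score on a bounded data space. In their conclusion, they leave open whether a well-chosen SR also protects against adversarial contamination or against misspecification in the Prokhorov metric. At the population level, the former replaces a fraction $\eps$ of the mass arbitrarily. The latter also allows all the remaining mass to move by a distance $\eps$, as happens when data are rounded \citep{Hampel}.

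We determine how much protection the choice of SR can give on $\X=[0,1]^d$. Errors are measured by the Prokhorov distance between the fitted distribution and the data distribution, so that different rules are judged on one scale. We take the large-sample limit and the worst case over models. A rule has \emph{exponents} $(a,b)$ if this error is $O(\eps^a)$ under contamination and $O(\eps^b)$ under Prokhorov misspecification.

Our main result concerns all rules that have an unbiased estimate from a fixed number of simulations. For these,
\[
(d+2)\,a+2b\le2,
\]
and each energy score attains equality. The bound requires no propriety, continuity, invariance or kernel structure. The two kinds of robustness therefore compete, and the index $\beta$ of the energy score moves along the optimal trade-off between them. Higher-order U-statistics do not improve it.

Two further results explain where the loss comes from. First, tuning such a rule to a known $\eps$ still leaves exponents of order $1/d$. Second, when unbiased estimability is dropped, there is a different optimal trade-off, on which both exponents can exceed $1/3$ in every dimension. The decay of the exponents with $d$ is thus caused by estimability. Table~\ref{tab} collects the extreme values.

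\begin{table}[ht]
\centering
\caption{Suprema of the exponents on $[0,1]^d$ for $d\ge2$, for rules that do not depend on $\eps$. In the last two rows, each column is optimized separately.}\label{tab}
\begin{tabular}{lcc}
\toprule
 & Contamination, $a$ & Prokhorov, $b$\\
\midrule
Gaussian kernel score, fixed bandwidth & none positive & none positive\\
Energy score, $\beta=1$ & $2/(d+3)$ & $1/(d+3)$\\
Rules estimable from a fixed number of simulations & $2/(d+2)$ & $2/(d+4)$\\
All scoring rules & $1/2$ & $d/(3d-2)$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:bias} defines the worst-case bias and relates it to the posterior. Section~\ref{sec:est} treats estimable rules and Section~\ref{sec:all} treats arbitrary ones. Earlier work is discussed in Section~\ref{sec:related}, and open points in Section~\ref{sec:concl}. All proofs are in Appendix~\ref{app}.

\subsection{Notation}
Throughout, $\X=[0,1]^d$ with $d\ge1$ and Euclidean norm $\|\cdot\|$. The set $\PX$ of Borel probability measures carries the weak topology, and the observations $\mathbf Y_n$ are i.i.d.\ from $P_0\in\PX$. We write $\TV(P,Q)=\sup_A|P(A)-Q(A)|$. With $A^\delta$ the closed $\delta$-neighborhood of $A$ in $\R^d$, the Prokhorov metric is
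\[
\rho(P,Q)=\inf\{\delta>0:\ P(A)\le Q(A^\delta)+\delta\text{ for all Borel }A\}.
\]
By the theorem of \citet{Strassen}, $\rho(P,Q)\le\eps$ if and only if some coupling of $X\sim P$ and $Y\sim Q$ has $\Pr(\|X-Y\|>\eps)\le\eps$. In particular $\rho\le\TV$. The symbol $\Delta$ stands for either $\TV$ or $\rho$. Positive constants $c,C$ may change from line to line.

\section{Worst-case bias of the scoring rule posterior}\label{sec:bias}

\subsection{Background definitions}
By a scoring rule we mean any function $S:\PX\times\X\to\R$ such that $S(P,\cdot)$ is bounded and measurable for each $P$. We set
\[
S(P,Q)=\E_{Y\sim Q}S(P,Y),\qquad D(P,Q)=S(P,Q)-S(Q,Q).
\]
The rule is \emph{proper} if $D\ge0$, and \emph{strictly proper} if $D(P,Q)>0$ whenever $P\ne Q$. For independent $X,X'\sim P$, the energy score with index $\beta\in(0,2)$ and the kernel score of a positive-definite kernel $k$ are \citep{GR}
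\[
\SE(P,y)=2\E\|X-y\|^\beta-\E\|X-X'\|^\beta,\qquad S_k(P,y)=\E k(X,X')-2\E k(X,y).
\]

\begin{definition}
For an integer $m\ge1$, the rule $S$ is \emph{$m$-estimable} if there is a measurable $\hat S:\X^m\times\X\to\R$ such that $S(P,y)=\E\,\hat S(X_1,\dots,X_m,y)$ for all $P$ and $y$, where the $X_j$ are i.i.d.\ from $P$. It is \emph{estimable} if this holds for some $m$.
\end{definition}

Energy and kernel scores are $2$-estimable. The definition puts no restriction on the variance of $\hat S$.

\subsection{The bias functions}
Suppose that the model contains a distribution $P$ close to $P_0$. For large $n$, another member $P'$ competes with $P$ in Eq.~\eqref{eq:post} if its expected score is no larger. This suggests the following quantity.

\begin{definition}
For $\Delta\in\{\TV,\rho\}$ and $\eps\in[0,1]$, the \emph{bias function} of $S$ is
\begin{equation}\label{eq:bias}
B_\Delta(\eps)=\sup\big\{\rho(P',P_0):\ P_0,P,P'\in\PX,\ \Delta(P,P_0)\le\eps,\ S(P',P_0)\le S(P,P_0)\big\}.
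\end{equation}
For $a,b>0$, the rule \emph{has exponents} $(a,b)$ if $B_{\TV}(\eps)=O(\eps^a)$ and $B_\rho(\eps)=O(\eps^b)$ as $\eps\to0$.
\end{definition}

Both functions are non-decreasing, and they have a common value $B(0)$ at zero. Taking $P'=P$, and using $\rho\le\TV$, gives
\begin{equation}\label{eq:trivial}
\eps\le B_{\TV}(\eps)\le B_\rho(\eps).
\end{equation}
A rule with exponents $(a,b)$ therefore also has exponents $(\max\{a,b\},b)$, so only pairs with $b\le a$ are of interest. The next statement, proved in Appendix~\ref{app:post}, shows that $B_\Delta$ describes the limit of the posterior.

\begin{proposition}\label{prop:post}
Fix $w>0$ and $\eps\in[0,1]$.
\begin{enumerate}
\item Assume that $S$ is jointly continuous or that the model is finite, and that the prior gives positive mass to $\{\theta:\Delta(P_\theta,P_0)\le\eps\}$. Then, for every $\delta>B_\Delta(\eps)$,
\[
\pi_S\big(\{\theta:\rho(P_\theta,P_0)\ge\delta\}\mid\mathbf Y_n\big)\to0\quad\text{almost surely.}
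\]
\item For every $S$ and every $\delta<B_\Delta(\eps)$, there are $P_0$ and a model $\{P,P'\}$ with $\Delta(P,P_0)\le\eps$ and $\rho(P',P_0)>\delta$ such that, under the uniform prior, almost surely $P'$ has posterior mass at least $1/2$ for infinitely many $n$.
\end{enumerate}
\end{proposition}

All the rules in our upper bounds are jointly continuous, so part 1 applies to them for arbitrary models.

\begin{remark}[\textbf{Worst case over models}]
The models in our lower bounds depend on $S$ and $\eps$. A particular regular parametric model can have a much smaller bias. As a benchmark, minimizing $\rho(P_\theta,P_0)$ directly gives an error of at most $\eps$ for every model \citep{DL}, but this criterion is not a sum over observations.
\end{remark}

\begin{remark}[\textbf{Atoms are not needed}]\label{rem:smooth}
The lower bounds in Theorems~\ref{th:main}--\ref{th:all} remain valid if $S$ is defined only for distributions with smooth positive densities and Eq.~\eqref{eq:bias} is restricted to those distributions; see Appendix~\ref{app:smooth}.
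\end{remark}

\section{Robustness of estimable scoring rules}\label{sec:est}

\subsection{Optimality of the energy scores}
We begin with a single rule that has to work at every level of misspecification.

\begin{theorem}\label{th:main}
Let $\X=[0,1]^d$.
\begin{enumerate}
\item If an estimable scoring rule has exponents $(a,b)$, then
\begin{equation}\label{eq:front}
(d+2)\,a+2b\le2.
\end{equation}
\item For $\beta\in(0,2)$, the energy score $\SE$ has exponents
\[
a=\frac{2}{d+2+\beta},\qquad b=\frac{\beta}{d+2+\beta}.
\]
These are exactly the pairs with $0<b<a$ that give equality in Eq.~\eqref{eq:front}.
\end{enumerate}
\end{theorem}

Part 1 is proved in Appendix~\ref{app:main} and part 2 in Appendix~\ref{app:kernel}. By Eq.~\eqref{eq:trivial}, an estimable rule has $b\le2/(d+4)$. If $b<2/(d+4)$, the energy score with $\beta=(d+2)b/(1-b)$ has the same $b$ and at least as large an $a$. In particular, the choice $\beta=1$ of \citet{PKD} is Pareto optimal among estimable rules. A smaller $\beta$ favors protection from outliers and a larger $\beta$ favors protection from rounding.

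The lower bound compares two perturbations of Prokhorov size about $h$. One moves a few heavy atoms by a distance $h$. The other moves a total mass $h$, spread over about $h^{-d}$ places, by the same distance. An estimable rule is a polynomial in the masses, and we show that this forces it to penalize the first perturbation at least of order $h^{-(d+2)}$ times as much as the second. We then place such configurations at many scales in one distribution. Prokhorov robustness orders the penalties at consecutive scales, while robustness to contamination compares the finest scale with a change of size $\eps$ in the weights of two fixed atoms. Multiplying these inequalities gives Eq.~\eqref{eq:front}.

\begin{remark}[\textbf{Gaussian kernel}]\label{rem:gauss}
For the Gaussian kernel score with a fixed bandwidth, $B_{\TV}(\eps)$ is not $O(\eps^a)$ for any $a>0$ (Appendix~\ref{app:kernel}). A bounded posterior influence function therefore does not imply a positive exponent.
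\end{remark}

\subsection{Rules tuned to the level of misspecification}
Theorem~\ref{th:main} uses robustness at many values of $\eps$. The next result concerns one value, so it also covers rules chosen with knowledge of $\eps$.

\begin{theorem}\label{th:tuned}
Let $\X=[0,1]^d$. There are $c,C>0$, depending only on $d$, such that the following hold for every $\eps\in(0,1]$.
\begin{enumerate}
\item Every $m$-estimable scoring rule satisfies
\[
B_{\TV}(\eps)\ge c\,(\eps/m^3)^{2/(d+2)},\qquad B_\rho(\eps)\ge c\,(\eps/m^3)^{2/(d+4)}.
\]
\item Consider the kernel score of the Mat\'ern kernel $k(x,y)=(1+\|x-y\|/\gamma)\,e^{-\|x-y\|/\gamma}$. If $\gamma=\eps^{2/(d+2)}$, then $B_{\TV}(\eps)\le C\eps^{2/(d+2)}$. If $\gamma=\eps^{2/(d+4)}$, then $B_\rho(\eps)\le C\eps^{2/(d+4)}$.
\end{enumerate}
\end{theorem}

The two parts are proved in Appendices~\ref{app:tuned} and~\ref{app:kernel}. For each fixed $m\ge2$ they match up to a constant. To improve either exponent, the number of simulations in the estimate has to grow as a power of $1/\eps$.

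\section{Robustness of arbitrary scoring rules}\label{sec:all}

To separate the cost of estimability from the cost of using Eq.~\eqref{eq:post} at all, we now allow every scoring rule.

\begin{theorem}\label{th:all}
Let $\X=[0,1]^d$.
\begin{enumerate}
\item If a scoring rule has exponents $(a,b)$, then
\begin{equation}\label{eq:frontall}
\begin{cases}
a\le\frac23\ \text{ and }\ a+b\le1, & d=1,\\[2pt]
2a+\big(1-\frac2d\big)\,b\le1, & d\ge2.
\end{cases}
\end{equation}
\item If $0<b\le a$ and the inequalities in Eq.~\eqref{eq:frontall} are strict, then some strictly proper, jointly continuous scoring rule has exponents $(a,b)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:all}. The rules in part 2 blur the model and the observation at each dyadic scale $h$, apply the log score, and add the results with weights $h^\beta$. The logarithm lets them treat heavy atoms more leniently than a polynomial of fixed degree can.

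The supremum of $b$ over all rules is $1/2$ for $d=1$ and $d/(3d-2)$ for $d\ge2$. In every dimension this is strictly larger than the value $2/(d+4)$ for estimable rules. The suprema of $a$ agree for $d\le2$ and differ for $d\ge3$.

\section{Related approaches}\label{sec:related}

Influence functions for minimum-score estimators were studied by \citet{DMV}. For generalized posteriors, \citet{MAR} also consider breakdown points. Closest to our question are \citet{Briol}, who give conditions for qualitative and quantitative robustness of estimators minimizing the Maximum Mean Discrepancy (MMD), and \citet{CA20,CA22}, whose bounds for MMD posteriors and estimators cover misspecification and, in the second paper, adversarial contamination. The model-independent bounds in these works, like Theorem 3 of \citet{PKD}, are stated in the divergence of the rule being used. They do not compare different rules in a common metric.

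Another line of work compares a given MMD with Wasserstein or total variation distances; see \citet{VG}, \citet{MD}, \citet{GJPS}, \citet{CFFM} and \citet{LM}. Our upper bounds for the energy and Mat\'ern scores adapt the Fourier smoothing argument of this literature to the Prokhorov metric, and we claim no novelty for that method. \citet{VG} also show that, for distributions on a ball, a Wasserstein distance can be bounded by a power of a bounded-kernel MMD only if the power is at most $2/d$. They show too that smoothness of the kernel is a further obstacle, and Remark~\ref{rem:gauss} follows that idea. These obstructions concern kernel norms. To our knowledge, the trade-offs in Theorems~\ref{th:main} and~\ref{th:all} and the lower bounds for general estimable rules in Theorem~\ref{th:tuned} are new.

Some of our tools are borrowed. The link between sample-based losses and polynomial divergences on finite spaces is developed by \citet{KFW}. Symmetrizing a polynomial and then reducing it to one variable goes back to \citet{MP}. Blurring both the model and the data before taking a logarithm is the idea of noisy approximate Bayesian computation \citep{FP} and of the spread divergence \citep{Zhang}.

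\section{Conclusion}\label{sec:concl}

For data in a cube, the energy score posterior is robust in both of the senses that \citet{PKD} asked about. In terms of worst-case exponents for the Prokhorov error, no rule with an unbiased estimate from a fixed number of simulations dominates it. A better trade-off requires giving up that kind of estimate, and Theorem~\ref{th:all} says how much can then be gained.

Three points remain open. We have not decided whether a single rule attains the endpoint $a=b=2/(d+4)$ among estimable rules, or the boundary in Theorem~\ref{th:all}. We do not claim that the power of $m$ in Theorem~\ref{th:tuned} is sharp. Finally, it would be useful to know the trade-off for restricted classes of models, such as those with a uniform bound on their densities.

\appendix
\section{Proofs of theoretical results}\label{app}

\subsection{Proof of Proposition~\ref{prop:post}}\label{app:post}

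For part 1, let $\mathcal K_1=\{P:\Delta(P,P_0)\le\eps\}$ and $\mathcal K_2=\{P:\rho(P,P_0)\ge\delta\}$. Both are compact, since $\PX$ is compact and $\TV$ is weakly lower semicontinuous. If the model is finite, intersect both sets with it. We may assume that $\mathcal K_2$ is nonempty. By Eq.~\eqref{eq:bias} and compactness,
\[
3\eta:=\min_{P\in\mathcal K_2}S(P,P_0)-\max_{P\in\mathcal K_1}S(P,P_0)>0.
\]
Almost surely, $n^{-1}\sum_iS(P,Y_i)\to S(P,P_0)$ uniformly over $\mathcal K_1\cup\mathcal K_2$. Indeed, the functions $S(P,\cdot)$ form either a finite family or a bounded equicontinuous one. Hence the posterior mass of $\mathcal K_2$ is eventually at most $e^{-wn\eta}/\pi(\{\theta:P_\theta\in\mathcal K_1\})$.

For part 2, take a triple in Eq.~\eqref{eq:bias} with $\rho(P',P_0)>\delta$. The log posterior odds of $P'$ form a random walk started at zero, with bounded increments of nonnegative mean. Such a walk is almost surely nonnegative infinitely often. \qed

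\subsection{Upper bounds in Theorems~\ref{th:main} and~\ref{th:tuned}}\label{app:kernel}

Let $\hat P$ denote the characteristic function of $P$. The energy, Mat\'ern and Gaussian divergences all have the form
\begin{equation}\label{eq:fourier}
D(P,Q)=\int_{\R^d}|\hat P(\xi)-\hat Q(\xi)|^2\Lambda(\xi)\,d\xi.
\end{equation}
For the energy score, $\Lambda(\xi)=c_{d,\beta}\|\xi\|^{-d-\beta}$ \citep{SR}. For our Mat\'ern kernel, $\Lambda(\xi)=c_d\gamma^d(1+\gamma^2\|\xi\|^2)^{-(d+3)/2}$ \citep[Section 4.2]{RW}. For the Gaussian kernel, $\Lambda$ is a Gaussian density. By Minkowski's inequality, every coupling $(X,Y)$ of $P$ and $Q$ satisfies
\begin{equation}\label{eq:mink}
D(P,Q)^{1/2}\le\E\big[D(\delta_X,\delta_Y)^{1/2}\big].
\end{equation}

\begin{lemma}\label{lem:far}
Suppose that $\rho(P,Q)>\delta>0$. For the energy score, $D(P,Q)\ge c\,\delta^{d+2+\beta}$ with $c=c(d,\beta)$. For the Mat\'ern score with $\gamma\le\delta$, $D(P,Q)\ge c\,\gamma^d\delta^2$ with $c=c(d)$.
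\end{lemma}
\begin{proof}
Note that $\delta<1$. Choose $A\subseteq\X$ with $P(A)>Q(A^\delta)+\delta$. Fix a smooth probability density $\varphi$ supported in the ball of radius $1/2$, and let $f$ be the convolution of $\mathbf 1_{A^{\delta/2}}$ with $\delta^{-d}\varphi(\cdot/\delta)$. Then $\mathbf 1_A\le f\le\mathbf 1_{A^\delta}$, so $\int f\,d(P-Q)>\delta$. The set $A^{\delta/2}$ has volume at most $2^d$ and $\hat\varphi$ decays faster than any power. Plancherel's theorem thus gives
\[
\int|\hat f(\xi)|^2(1+\delta^2\|\xi\|^2)^{(d+3)/2}\,d\xi\le C.
\]
Fourier inversion and the Cauchy--Schwarz inequality give $\delta^2\le C\,D(P,Q)\int|\hat f|^2/\Lambda$. Finally, $1/\Lambda(\xi)$ is at most $(1+\delta^2\|\xi\|^2)^{(d+3)/2}$ times $C\delta^{-d-\beta}$ in the first case, and times $C\gamma^{-d}$ in the second.
\end{proof}

In the proofs below, note that $S(P',P_0)\le S(P,P_0)$ is equivalent to $D(P',P_0)\le D(P,P_0)$.

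\begin{proof}[Proof of Theorem~\ref{th:main}, part 2]
Here $D(\delta_x,\delta_y)=2\|x-y\|^\beta\le C$. By Eq.~\eqref{eq:mink}, $D(P,P_0)\le C\eps^2$ if $\TV(P,P_0)\le\eps$, and $D(P,P_0)\le C(\eps^{\beta/2}+\eps)^2\le C\eps^\beta$ if $\rho(P,P_0)\le\eps$. Lemma~\ref{lem:far} gives $\rho(P',P_0)^{d+2+\beta}\le C\,D(P',P_0)$, and the stated exponents follow. They give equality in Eq.~\eqref{eq:front}, and their ratio $b/a=\beta/2$ takes every value in $(0,1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tuned}, part 2]
Since $1-(1+s)e^{-s}\le s^2/2$ for $s\ge0$, we have $D(\delta_x,\delta_y)\le\min\{2,\|x-y\|^2/\gamma^2\}$. For $\gamma\le1$, Eq.~\eqref{eq:mink} bounds $D(P,P_0)^{1/2}$ by $2\eps$ if $\TV(P,P_0)\le\eps$, and by $3\eps/\gamma$ if $\rho(P,P_0)\le\eps$. By Lemma~\ref{lem:far},
\[
B_{\TV}(\eps)\le\max\{\gamma,\,C\eps\gamma^{-d/2}\},\qquad B_\rho(\eps)\le\max\{\gamma,\,C\eps\gamma^{-1-d/2}\}.
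\]
It remains to substitute the two values of $\gamma$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:gauss}]
Fix an integer $l\ge1$, and let $e$ be the first basis vector. For small $h$, let $P_0$ and $P'$ be the sums of $2^{1-l}\binom lj\delta_{jhe}$ over even and odd $j\in\{0,\dots,l\}$, respectively. Their supports are at distance $h$, so $\rho(P',P_0)\ge h$. Also $|\hat P'(\xi)-\hat P_0(\xi)|\le(h\|\xi\|)^l$, so $D(P',P_0)\le C_lh^{2l}$ by Eq.~\eqref{eq:fourier}. For $P=(1-\eps)P_0+\eps\delta_e$ we have $D(P,P_0)=\eps^2D(\delta_e,P_0)\ge c\eps^2$ when $h$ is small. Hence $B_{\TV}(\eps)\ge c_l\eps^{1/l}$ for small $\eps$, and $l$ is arbitrary.
\end{proof}

\subsection{Constructions for the lower bounds}\label{app:tools}

\subsubsection{Arrays and symmetrization}

Fix an integer $J\ge1$ and put $r=1/(2J+3)$. In this subsection, constants depend only on $d$ and $J$. Choose $J+2$ cubes of side $r$ in $\X$ at mutual distances at least $r$. Two of the cubes hold one point each, called $u$ and $v$. Each of the other $J$ cubes holds an array, defined as follows.

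An \emph{array of scale} $h\le r/2$ is a finite family of \emph{cells}. Each cell consists of $K+1$ equally spaced points, numbered $0,\dots,K$, of which points $0$ and $K$ are the ends of a segment of length $h$. The integer $K\ge1$ is the same for all cells of the array, and the segments are at mutual distances at least $h$. A cube has room for $\lfloor r/(2h)\rfloor^d\ge(r/(4h))^d$ cells. A \emph{loaded array} also has nonnegative masses on its points, of total at most $r$.

Let $V$ be the finite set of all these points. A distribution on $V$ \emph{carries} a loaded array if it has the prescribed masses there. Let $G$ be the group of permutations of $V$ generated by exchanging two cells of one array, keeping the numbering, and by reflecting one cell, $i\mapsto K-i$. It fixes $u$ and $v$, and acts on distributions by push-forward. For distributions $P,Q$ on $V$ and $y\in V$, define
\[
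s_P(y)=\frac1{|G|}\sum_{g\in G}S(gP,gy),\qquad \bar D(P,Q)=\int(s_P-s_Q)\,dQ,\qquad \bar\Delta(P,Q)=\max_{g\in G}\Delta(gP,gQ).
\]
Then $s_{gP}(gy)=s_P(y)$ for all $g\in G$. Total variation is $G$-invariant, so $\bar\Delta=\Delta$ when $\Delta=\TV$. The group preserves distances within cells. Hence $\bar\rho(P,Q)\le\eps$ whenever $P$ can be transported to $Q$ by moving mass within cells over distances at most $\eps$.

\begin{lemma}\label{lem:compare}
If $\bar\Delta(P,Q)\le\eps$ and $\rho(gP',gQ)>B_\Delta(\eps)$ for all $g\in G$, then $\bar D(P',Q)>\max\{0,\bar D(P,Q)\}$.
\end{lemma}
\begin{proof}
By Eq.~\eqref{eq:bias} with $P_0=gQ$, the score $S(gP',gQ)$ exceeds both $S(gQ,gQ)$ and $S(gP,gQ)$. Now average over $g$.
\end{proof}

A \emph{move} is an element $\sigma\in G$ that acts on one array and has $\sigma^2=\mathrm{id}$. Its cost at $P$ is
\begin{equation}\label{eq:cost}
\cost_P(\sigma):=\bar D(\sigma P,P)=\int s_P\,d(\sigma P-P),
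\end{equation}
where the equality uses $s_{\sigma P}(y)=s_P(\sigma y)$. Costs therefore add over moves that act on disjoint sets of cells.

Let $P$ carry a loaded array of scale $h$. A move $\sigma$ of that array is \emph{separating} if there is a set $A$ of endpoints of its cells such that $P(A)-\sigma P(A)\ge h$, and $\sigma P$ has no mass on the interior points of the cells meeting $A$. In that case $\sigma P(A^\delta)=\sigma P(A)$ for all $\delta<h$. The same argument applies to $gA$, so
\begin{equation}\label{eq:sep}
\rho(g\sigma P,gP)\ge h\quad\text{for all }g\in G.
\end{equation}
Lemma~\ref{lem:compare} now has two consequences for a separating move $\sigma$ of scale $h$. If $B(0)<h$, then $\cost_P(\sigma)>0$. Moreover, for a move $\tau$ of any array,
\begin{equation}\label{eq:order}
\bar\Delta(\tau P,P)\le\eps\ \text{ and }\ B_\Delta(\eps)<h\quad\Longrightarrow\quad\cost_P(\tau)<\cost_P(\sigma).
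\end{equation}
The next two lemmas produce small moves that are expensive relative to a separating one. Each holds whatever the other arrays and their masses are.

\subsubsection{An array for estimable rules}

\begin{lemma}\label{lem:poly}
Let $S$ be $m$-estimable. Let $0<h\le r/2$, $K\ge1$, $t>0$ and $N=\lfloor\frac12(r/(4h))^d\rfloor$, and assume that
\[
m\le N,\qquad h/N\le t,\qquad Km^3t\le r/4,\qquad B(0)<h.
\]
There is a loaded array of scale $h$ with a separating move $\sigma$ such that, for every $P$ carrying it, some move $\tau$ satisfies
\[
\bar\rho(\tau P,P)\le\frac hK,\qquad\TV(\tau P,P)\le2m^3t,\qquad\cost_P(\tau)\ge\Big(\frac{Nt^2}{2h^2}-1\Big)\cost_P(\sigma).
\]
\end{lemma}
\begin{proof}
\emph{Construction.} Put $\mu=h/N$ and
\[
p(z)=(\mu+z,\ 2z,\ \dots,\ 2z,\ 0)\in\R^{K+1},
\]
so that $p(z)=(\mu+z,0)$ if $K=1$. Use $N$ \emph{light} cells with masses $p(0)$, and $m$ \emph{heavy} cells with masses $p(z_j)$, where $z_j=j^2t\ge\mu$ for $j=1,\dots,m$. There is room for these cells, and the total mass is at most $h+2K\sum_jz_j\le h+2Km^3t\le r$.

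Let $\sigma$ reflect all light cells. It is separating, with $A$ the set of points numbered $0$ in the light cells. The same $A$ shows that $\sigma\tau$ is separating whenever $\tau$ reflects some heavy cells.

The net effect of reflecting a cell with masses $p(z)$ is to transfer $\mu+z$ from point $0$ to point $K$. In a heavy cell, this can be done by letting each of the points $0,\dots,K-1$ pass mass $\mu+z_j\le2z_j$ to the next point. Every $\tau$ that reflects a set of heavy cells thus has $\bar\rho(\tau P,P)\le h/K$ and $\TV(\tau P,P)\le2\sum_jz_j\le2m^3t$.

\emph{One polynomial describes all cells.} Write $(l,i)$ for point $i$ of cell $l$, and $p_l\in\R^{K+1}$ for the masses of cell $l$. Call a polynomial on $\R^{K+1}$ \emph{even} or \emph{odd} according to its behavior when the order of the coordinates is reversed. We claim that there is an odd polynomial $H$ of degree at most $m$, depending on $P$ but not on $l$, such that
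\begin{equation}\label{eq:H}
s_P(l,K)-s_P(l,0)=H(p_l)\quad\text{for every cell }l.
\end{equation}
By estimability,
\[
s_P(y)=\sum_{x_1,\dots,x_m\in V}\Big[\frac1{|G|}\sum_{g\in G}\hat S(gx_1,\dots,gx_m,gy)\Big]P(x_1)\cdots P(x_m).
\]
This formula extends $s_P(y)$ to all $P\in\R^V$, and the extension still satisfies $s_{gP}(gy)=s_P(y)$. Freeze the masses outside the array. Then $F=s_P(1,K)-s_P(1,0)$ is a polynomial of degree at most $m$ in $p_1,\dots,p_{N+m}$. It is odd in $p_1$, even in each of the other vectors, and symmetric in those other vectors. Averaging its monomials over these symmetries shows that $F$ is a linear combination of terms
\[
f(p_1)\sum_{\substack{l_1,\dots,l_k\ge2\\ \text{distinct}}}q_1(p_{l_1})\cdots q_k(p_{l_k}),
\]
with $f$ odd, each $q_i$ even, and $\deg f+\sum_i\deg q_i\le m$. By inclusion--exclusion, the sum over distinct indices is a linear combination, over partitions of $\{1,\dots,k\}$, of the products
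\[
\prod_{\text{blocks }I}\ \sum_{l\ge2}q_I(p_l)=\prod_{\text{blocks }I}\big(T_I-q_I(p_1)\big),\qquad q_I=\prod_{i\in I}q_i,\quad T_I=\sum_{l\ge1}q_I(p_l).
\]
Now fix each $T_I$ at its value under the given $P$. What remains is an odd polynomial $H(p_1)$ of degree at most $m$, and Eq.~\eqref{eq:H} holds for $l=1$. Exchanging cell $1$ with cell $l$ does not change any $T_I$, so it holds for every $l$.

\emph{From light cells to heavy cells.} The vector $p(-\mu)$ is invariant under reversal, so $H(p(-\mu))=0$. Hence $H(p(z))=(\mu+z)\,\omega(z)$ for a polynomial $\omega$ of degree at most $m-1$. By Eqs.~\eqref{eq:cost} and~\eqref{eq:H}, reflecting a cell with masses $p(z)$ costs $(\mu+z)^2\omega(z)$. In particular,
\[
\cost_P(\sigma)=N\mu^2\omega(0)=h^2\omega(0)/N.
\]
The polynomial $j\mapsto\omega(j^2t)$ has degree less than $2m$, so its finite difference of order $2m$ vanishes:
\[
\sum_{j=-m}^m(-1)^j\binom{2m}{m+j}\omega(j^2t)=0.
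\]
The central binomial coefficient is the largest, and therefore $|\omega(0)|\le2\sum_{j=1}^m|\omega(z_j)|$. Let $\tau_+$ reflect the heavy cells with $\omega(z_j)\ge0$ and let $\tau_-$ reflect the other heavy cells. Then
\[
\cost_P(\tau_+)-\cost_P(\tau_-)\ge t^2\sum_{j=1}^m|\omega(z_j)|\ge\frac{Nt^2}{2h^2}\cost_P(\sigma).
\]
Since $\sigma\tau_-$ is separating and $B(0)<h$, we also have $\cost_P(\sigma)+\cost_P(\tau_-)>0$. Adding the two inequalities proves the lemma with $\tau=\tau_+$.
\end{proof}

\subsubsection{An array for arbitrary rules}

\begin{lemma}\label{lem:ladder}
Let $S$ be any scoring rule, let $h$ be sufficiently small in terms of $d$ and $J$, and assume that $B(0)<h$. There is a loaded array of scale $h$ with a separating move $\sigma$ such that the following hold for every $P$ carrying it.
\begin{enumerate}
\item Some move $\tau$ has $\bar\rho(\tau P,P)\le h$ and $\cost_P(\tau)\ge c\,h^{-2}\cost_P(\sigma)$.
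\item For each $\eps\in[Ch^{d+1},r/3]$, some move $\tau$ has $\TV(\tau P,P)\le\eps$ and
\[
\cost_P(\tau)\ge c\,h^{-2}\min\{\eps,\eps^2h^{-d}\}\cost_P(\sigma).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Take $K=1$, $L=\lfloor r/(12h)\rfloor$, $M=L^{d-1}$ and $\mu=r/(3ML)$. Thus $L$ has order $1/h$ and $\mu$ has order $h^d$. A cell of \emph{level} $j\in\{0,\dots,L\}$ has masses $\mu\,(j/L,\,1-j/L)$. For each $j<L$, use $M$ pairs of cells, each pair having levels $j$ and $j+1$. Add $ML$ unpaired cells of level $L$. There are $3L^d\le(r/(4h))^d$ cells, of total mass $r$.

The function $s_P$ is invariant under the elements of $G$ that fix $P$. Hence $s_P(l,0)-s_P(l,1)$ depends only on the level $j$ of cell $l$; call it $\phi_j$. A cell of level $0$ is a reflected cell of level $L$, so $\phi_L=-\phi_0$. By Eq.~\eqref{eq:cost}, exchanging two cells of levels $i<j$ has
\begin{equation}\label{eq:swap}
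\text{cost }\ \frac{\mu(j-i)}L(\phi_i-\phi_j)\qquad\text{and total variation }\ \frac{2\mu(j-i)}L.
\end{equation}
Let $\sigma$ exchange the two cells of every pair. Its total variation is $2M\mu=2r/(3L)\ge h$, so it is separating, with $A=\{y:P(y)>\sigma P(y)\}$. Its cost telescopes to $2M\mu\phi_0/L$. Therefore
\begin{equation}\label{eq:phi}
\phi_0=\frac{3L^2}{2r}\cost_P(\sigma)\ge c\,h^{-2}\cost_P(\sigma)>0.
\end{equation}

Reflecting one unpaired cell moves mass $\mu$ by a distance $h$ and costs $\mu\phi_0$. Reflecting all of them costs $r\phi_0/3$, which proves part 1. If $\mu\le\eps\le r/3$, reflecting $\lfloor\eps/\mu\rfloor\le ML$ of them costs at least $\eps\phi_0/2$. This proves part 2 in that range.

Since $2\mu/L\le Ch^{d+1}$, it remains to treat $2\mu/L\le\eps<\mu$. Put $k=\lfloor\eps L/(2\mu)\rfloor$, so that $1\le k\le L$ and $k\ge\eps L/(4\mu)$. Divide $[0,L]$ as evenly as possible into $\lceil L/k\rceil\le2L/k$ intervals with integer endpoints. Their lengths lie in $[k/4,k]$. As $\phi_0-\phi_L=2\phi_0$, one interval $[i,j]$ has $\phi_i-\phi_j\ge k\phi_0/L$. By Eq.~\eqref{eq:swap}, exchanging a cell of level $i$ with one of level $j$ has total variation at most $\eps$ and costs at least
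\[
\frac{\mu k^2\phi_0}{4L^2}\ge\frac{\eps^2\phi_0}{64\mu}.
\]
Eq.~\eqref{eq:phi} and $\mu\le Ch^d$ finish the proof.
\end{proof}

\subsection{Lower bound in Theorem~\ref{th:main}}\label{app:main}

Suppose that $S$ has exponents $(a,b)$. Then $B(0)=0$, and $a,b\le1$ by Eq.~\eqref{eq:trivial}. The inequalities we want to prove are closed conditions on $(a,b)$. After decreasing both exponents by an arbitrarily small amount, we may thus assume that
\begin{equation}\label{eq:strict}
0<a,b<1,\qquad B_{\TV}(\eps)<\eps^a\ \text{ and }\ B_\rho(\eps)<\eps^b\quad\text{for all sufficiently small }\eps>0.
\end{equation}
Part 1 of Theorem~\ref{th:main} is the first case of the following lemma.

\begin{lemma}\label{lem:chain}
Assume Eq.~\eqref{eq:strict}. Then $qa+2b\le2$ holds with $q=d+2$ if $S$ is estimable, and with $q=2$ for every $S$.
\end{lemma}
\begin{proof}
Fix $J$, let $\eps$ be small, and put $h_i=\eps^{ab^{J-i}}$ for $i=1,\dots,J$. All these scales tend to zero with $\eps$. For small $\eps$, Eq.~\eqref{eq:strict} gives
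\begin{equation}\label{eq:scales}
B_\rho(h_1)<r,\qquad B_\rho(h_{i+1})<h_i\ \ (i<J),\qquad B_{\TV}(\eps)<h_J.
\end{equation}
Place a loaded array of scale $h_i$ in the $i$th cube, and let $\sigma_i$ be its separating move. For the first case use Lemma~\ref{lem:poly} with $K=1$ and $t=r/(4m^3)$, whose assumptions hold for small $\eps$. For the second case use part 1 of Lemma~\ref{lem:ladder}. In both cases, every $P$ carrying all the arrays has moves $\tau_i$, which may depend on $P$, with
\[
\bar\rho(\tau_iP,P)\le h_i,\qquad\cost_P(\tau_i)\ge c\,h_i^{-q}\cost_P(\sigma_i)>0.
\]
Here $c$ depends on $d$, $J$ and possibly $m$, but not on $\eps$ or $P$.

\emph{Linking consecutive scales.} By Eqs.~\eqref{eq:order} and~\eqref{eq:scales}, $\cost_P(\sigma_i)>\cost_P(\tau_{i+1})$ for $i<J$. Hence
\begin{equation}\label{eq:chain}
\cost_P(\tau_1)\ge\Gamma\cost_P(\sigma_J),\qquad\Gamma:=c^J\prod_{i=1}^Jh_i^{-q}=c^J\eps^{-qa(1+b+\dots+b^{J-1})}.
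\end{equation}

\emph{Closing the chain.} The arrays leave an unused mass $\alpha\ge1-Jr\ge1/2$. Let $R=\lceil1/\eps\rceil$. For $\lambda\in\{0,1/R,\dots,1\}$, let $Q_\lambda$ carry all the arrays and have masses $\alpha(1-\lambda)$ at $u$ and $\alpha\lambda$ at $v$. Define
\[
f(\lambda)=\alpha\big(s_{Q_\lambda}(u)-s_{Q_\lambda}(v)\big),\qquad\kappa=\max_\lambda\cost_{Q_\lambda}(\sigma_J)>0.
\]
From the definition of $\bar D$,
\begin{equation}\label{eq:sym}
\bar D(Q_{\lambda'},Q_\lambda)+\bar D(Q_\lambda,Q_{\lambda'})=\int(s_{Q_{\lambda'}}-s_{Q_\lambda})\,d(Q_\lambda-Q_{\lambda'})=(\lambda'-\lambda)\big(f(\lambda')-f(\lambda)\big).
\end{equation}
If $\lambda'=\lambda+1/R$, then $\TV(Q_\lambda,Q_{\lambda'})\le\eps$. Lemma~\ref{lem:compare}, with Eqs.~\eqref{eq:sep} and~\eqref{eq:scales}, gives $\bar D(Q_{\lambda'},Q_\lambda)<\cost_{Q_\lambda}(\sigma_J)\le\kappa$. The same holds with $\lambda$ and $\lambda'$ exchanged. Thus $f(\lambda+1/R)-f(\lambda)<2R\kappa$. Summing at most $R$ such increments shows that the right side of Eq.~\eqref{eq:sym} is at most $2R^2\kappa$ for all $\lambda,\lambda'$.

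Now choose $\lambda$ attaining $\kappa$, and $\lambda'\in\{0,1\}$ with $|\lambda'-\lambda|\ge1/2$. The point $u$ is at distance at least $r$ from the rest of $V$, and its masses under $Q_\lambda$ and $Q_{\lambda'}$ differ by at least $1/4>r$. So $\rho(gQ_{\lambda'},gQ_\lambda)\ge r>B_\rho(h_1)$ for all $g\in G$. Lemma~\ref{lem:compare} gives $\bar D(Q_{\lambda'},Q_\lambda)>\cost_{Q_\lambda}(\tau_1)$ and $\bar D(Q_\lambda,Q_{\lambda'})>0$. Together with Eqs.~\eqref{eq:chain} and~\eqref{eq:sym}, this yields
\[
\Gamma\kappa\le\cost_{Q_\lambda}(\tau_1)<2R^2\kappa\le8\eps^{-2}\kappa.
\]
Letting $\eps\to0$ gives $qa(1+b+\dots+b^{J-1})\le2$. Letting $J\to\infty$ then gives $qa\le2(1-b)$.
\end{proof}

\subsection{Lower bound in Theorem~\ref{th:tuned}}\label{app:tuned}

Take $J=1$, so that $r=1/5$. Put $\eta=\eps/m^3$, and let $c_0>0$ be small in terms of $d$.

For $\Delta=\TV$, choose
\[
h=c_0\eta^{2/(d+2)},\qquad K=1,\qquad t=\eta/20.
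\]
Then $2m^3t\le\eps$ and $t^2h^{-d-2}=c_0^{-d-2}/400$.

For $\Delta=\rho$, choose $h=c_0\eta^{2/(d+4)}$. If $h\le\eps$, the claim follows from Eq.~\eqref{eq:trivial}. Otherwise choose
\[
K=\lceil h/\eps\rceil\le2h/\eps,\qquad t=\frac1{20Km^3}\ge\frac{\eta}{40h}.
\]
Then $h/K\le\eps$ and $t^2h^{-d-2}\ge c_0^{-d-4}/1600$.

In both cases $Km^3t\le r/4$ and $h\le c_0m^{-6/(d+4)}$. The integer $N$ of Lemma~\ref{lem:poly} is at least $ch^{-d}$ when $c_0$ is small, and $6d/(d+4)\ge1$. We can therefore fix $c_0$ so that $h\le r/2$, $N\ge m$ and $Nt^2/(2h^2)\ge2$. The last inequality implies $t\ge h/N$.

Suppose that $B_\Delta(\eps)<h$. Then all assumptions of Lemma~\ref{lem:poly} hold. Let $P$ carry its array and have the remaining mass at $u$. The lemma gives a move with $\bar\Delta(\tau P,P)\le\eps$ and $\cost_P(\tau)\ge\cost_P(\sigma)$, which contradicts Eq.~\eqref{eq:order}. Hence $B_\Delta(\eps)\ge h$. \qed

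\subsection{Proof of Theorem~\ref{th:all}}\label{app:all}

\subsubsection{Lower bound}

We may again assume Eq.~\eqref{eq:strict}.

\paragraph{The case $d=1$.} Lemma~\ref{lem:chain} gives $a+b\le1$. Suppose that $a>2/3$. Use one array from Lemma~\ref{lem:ladder}, of scale $h=\eps^a$, and put the remaining mass at $u$. For small $\eps$ we have $Ch^2\le\eps\le r/3$. Part 2 of that lemma and Eq.~\eqref{eq:order} then give $c\min\{\eps^{1-2a},\eps^{2-3a}\}<1$, which fails as $\eps\to0$.

\paragraph{The case $d\ge2$.} Suppose that $2a+(1-2/d)b>1$. Then $a>(1-b)/2+b/d\ge1/d$. Decreasing $a$ slightly preserves these inequalities and Eq.~\eqref{eq:strict}, so we may assume that $\log(ad)/\log(1/b)$ is rational. Thus there are positive integers $k,l$ with
\[
W:=b^{-l}=(ad)^k>1.
\]
Let $J=k+l$. Define $e_0=1$, then $e_{i+1}=e_i/b$ for $0\le i<l$, and $e_{i+1}=e_i/(ad)$ for $l\le i<J$. Note that $e_J=e_0$. For small $\zeta>0$, place $J$ arrays from Lemma~\ref{lem:ladder} with scales $h_i=\zeta^{e_i}$, indexed modulo $J$. Let $P$ carry all of them and have the remaining mass at $u$. Write $\kappa_i=\cost_P(\sigma_i)>0$ for the costs of their separating moves.

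For $i<l$ we have $B_\rho(h_{i+1})<h_{i+1}^b=h_i$. Apply part 1 of Lemma~\ref{lem:ladder} to array $i+1$, and then Eq.~\eqref{eq:order}. This gives
\[
c\,h_{i+1}^{-2}\,\kappa_{i+1}<\kappa_i.
\]
For $i\ge l$ we have $B_{\TV}(h_{i+1}^d)<h_{i+1}^{ad}=h_i$. Apply part 2 of the lemma to array $i+1$ with $\eps=h_{i+1}^d$, which is in the allowed range for small $\zeta$. This gives
\[
c\,h_{i+1}^{d-2}\,\kappa_{i+1}<\kappa_i.
\]
When the $J$ inequalities are multiplied, the $\kappa_i$ cancel. We obtain $c^J\zeta^E<1$, where
\[
E=-2\sum_{i=1}^lb^{-i}+(d-2)\sum_{i=0}^{k-1}(ad)^i=(W-1)\Big(\frac{d-2}{ad-1}-\frac2{1-b}\Big).
\]
Letting $\zeta\to0$ forces $E\ge0$. This rearranges to $2a+(1-2/d)b\le1$, a contradiction.

\subsubsection{Upper bound}

\paragraph{The rule.} For $h\in\{1,1/2,1/4,\dots\}$, let $Z_h=\X\cap(h\mathbb Z)^d$, which has $N_h\le(2/h)^d$ points. Put $\psi(s)=\cos(\pi s/2)$ for $|s|\le1$ and $\psi(s)=0$ otherwise. For $z\in Z_h$, let $\psi_z(x)=\prod_{i=1}^d\psi((x_i-z_i)/h)$. At each $x$, at most $2^d$ of these functions are nonzero. For $x,y\in\X$,
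\begin{equation}\label{eq:psi}
\sum_z\psi_z(x)^2=1,\qquad\sum_z\big(\psi_z(x)-\psi_z(y)\big)^2\le C\min\{1,\|x-y\|^2/h^2\}.
\end{equation}
Define probability vectors on $Z_h$ by
\[
U_hP(z)=\int\psi_z^2\,dP,\qquad T_hP(z)=\frac12U_hP(z)+\frac1{2N_h}.
\]
For $\beta\in(0,2]$, set
\[
S(P,y)=-\sum_hh^\beta\sum_{z\in Z_h}T_h\delta_y(z)\,\log T_hP(z).
\]
The inner sum is jointly continuous and bounded in absolute value by $\log(2N_h)$. The series thus converges uniformly and $S$ is jointly continuous. Its divergence is
\[
D(P,Q)=\sum_hh^\beta\,\KL(T_hQ\,\|\,T_hP).
\]

\paragraph{Distant distributions.} Passing from $P$ to $U_hP$ moves mass by at most $\sqrt d\,h$. Hence $\rho(P,Q)\le2\sqrt d\,h+2\TV(T_hP,T_hQ)$. If $\delta=\rho(P,Q)>0$, choose a dyadic $h$ with $\delta/(8\sqrt d)<h\le\delta/(4\sqrt d)$. Then $\TV(T_hP,T_hQ)\ge\delta/4$, and Pinsker's inequality gives
\begin{equation}\label{eq:logfar}
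D(P,Q)\ge c\,\rho(P,Q)^{\beta+2}.
\end{equation}
In particular, $S$ is strictly proper.

\paragraph{Close distributions.} Let $H_h(P,Q)^2=\sum_z\big(\sqrt{T_hP(z)}-\sqrt{T_hQ(z)}\big)^2$. For $x\ge0$ we have $x\log x-x+1\le C(\sqrt x-1)^2\log(e+x)$, because the ratio of the two sides has finite limits at $0$, $1$ and $\infty$. Since $T_hQ(z)/T_hP(z)\le2N_h$, it follows that
\begin{equation}\label{eq:klh}
\KL(T_hQ\,\|\,T_hP)\le C\log(e/h)\,H_h(P,Q)^2.
\end{equation}
Fix $\beta'\in(0,\beta)$ and put $\nu=1+\min\{1,\beta'/d\}$.

If $\TV(P,Q)\le\eps$, then $\|T_hP-T_hQ\|_1\le\eps$. Using also $T_hP\ge1/(2N_h)$, we get
\[
H_h(P,Q)^2\le\min\{\eps,\,2N_h\eps^2\}\le C\eps\,(\eps h^{-d})^{\nu-1}\le C\eps^\nu h^{-\beta'}.
\]
If $P$ and $Q$ have a coupling with $\|X-Y\|\le\eps$ almost surely, then joint convexity of the squared Hellinger distance and Eq.~\eqref{eq:psi} give
\[
H_h(P,Q)^2\le C\min\{1,\eps^2/h^2\}\le C\eps^{\beta'}h^{-\beta'}.
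\]
If $\rho(P,Q)\le\eps$, take Strassen's coupling and replace $X$ by $Y$ on the event $\|X-Y\|>\eps$. The law of the new variable is within $\eps$ of $P$ in the first sense and within $\eps$ of $Q$ in the second. The triangle inequality for $H_h$ gives $H_h(P,Q)^2\le C(\eps^\nu+\eps^{\beta'})h^{-\beta'}$.

\paragraph{The exponents.} The dyadic sum $\sum_hh^{\beta-\beta'}\log(e/h)$ is finite. By Eqs.~\eqref{eq:logfar} and~\eqref{eq:klh}, $S$ has exponents
\[
\Big(\frac{\nu}{\beta+2},\ \frac{\min\{\beta',\nu\}}{\beta+2}\Big)\qquad\text{for every }\beta'\in(0,\beta).
\]
Now let $\beta'\uparrow\beta$. For $d=1$ and $\beta\in[1,2]$, the limit is $(2,\beta)/(\beta+2)$. These points form the segment of $a+b=1$ from $(2/3,1/3)$ to $(1/2,1/2)$. For $d\ge2$ and $\beta\in(0,d/(d-1)]$, the limit is $(1+\beta/d,\beta)/(\beta+2)$. These points form the part of the line $2a+(1-2/d)b=1$ with $0<b\le a$. Every pair in part 2 of the theorem is strictly smaller, in both coordinates, than one of these limits. \qed

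\subsection{Proof of Remark~\ref{rem:smooth}}\label{app:smooth}

Each lower-bound construction involves only distributions on a finite set $V$. It uses upper bounds on the bias functions at finitely many positive arguments, and hence also at zero. Given $V$ and $\eta>0$, choose for each $y\in V$ a distribution $F_y$ with a smooth positive density and $\rho(F_y,\delta_y)\le\eta$. For $P$ on $V$, put
\[
\tilde P=\sum_{y\in V}P(y)F_y,\qquad S_V(P,y)=S(\tilde P,F_y).
\]
Then $S_V(P,Q)=S(\tilde P,\tilde Q)$. If $S$ is $m$-estimable, then $S_V(P,y)$ is a homogeneous polynomial of degree $m$ in $P$, so $S_V$ is $m$-estimable on $V$. Moreover, $\TV(\tilde P,\tilde Q)\le\TV(P,Q)$ and $\rho(\tilde P,P)\le\eta$. The bias function of $S_V$ at $\eps$ is therefore at most $B_\Delta(\eps+2\eta)+2\eta$, where $B_\Delta$ is now restricted to smooth positive densities.

For Theorems~\ref{th:main} and~\ref{th:all}, take $\eta$ much smaller than all the scales in the construction. The finitely many instances of Eq.~\eqref{eq:strict} that are used then hold for $S_V$, because the exponents there were strictly decreased. For Theorem~\ref{th:tuned}, run the proof for $S_V$ at level $\eps/2$ and let $\eta\to0$. This changes only the constant $c$. \qed

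\end{document}
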